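# Adaptive PD-like Control with a Fixed-Time Error Bound under Process and Sensor Faults of Unknown Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gated PD-like controller with one state is developed for second-order nonlinear systems whose position and velocity sensors may both be faulty. The plant is assumed to have a known control direction, an unconstrained input, a piecewise Lipschitz input gain, and a drift satisfying a Nagumo condition, such as quadratic growth in the velocity. Process faults and sensor errors are bounded and measurable, with unknown bounds. For any $e_{\lim}>0$, $T>0$ and class-$\mathcal K_\infty$ function $\chi$, a single time-invariant, locally Lipschitz controller keeps all closed-loop signals bounded and guarantees $|e(t)|<e_{\lim}+N_1+\chi(N_2)$ for $t\ge T$. Here $N_1$ and $N_2$ bound the position and velocity sensor errors. The bound and the time $T$ are independent of the plant, the process fault and the initial state. No causal controller that keeps the signals bounded can lower the coefficient of $N_1$ or make $\chi$ bounded. For unit input gain, the proportional gain is minimal to leading order under large faults, and returns exactly to its nominal value when the perturbations become small. With additional cubic damping, the design extends to a class of multivariable and higher-order systems.

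## 1. Introduction

PD and PID loops are attractive for fault-tolerant control because they need little model information and are already installed in most drives. Methods for adjusting their gains online range from auto-tuning [2] to Lyapunov-based adaptation [3,4] and adaptive fault-tolerant designs [5].

The starting point of this article is the controller of Dallabona, Puig, Blanke and Papageorgiou [1]. It raises two linearly coupled PD gains when a fault degrades tracking and lets them leak back afterwards. Its main theorem states that the signals are bounded and that, for given disturbance and fault bounds, suitable parameters yield $|e(t)|\le e_{\lim}$ after some time. The analysis requires exact measurements, a bounded model mismatch, an external fault residual and a lower bound on the leakage.

Two other approaches make the accuracy independent of the disturbance size. Adaptive $\lambda$-tracking [6] and deadzone-adapted disturbance suppression (DADS) [7,8] do so asymptotically, using gains that never decrease. Funnel control and prescribed performance control [9–12] also prescribe the transient, using gains that are singular at an error boundary. Recent variants avoid derivative measurements [13,14] or widen the boundary to limit the input or the gain [14,15].

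Sensor faults remain a difficulty for both approaches. Noise is usually admitted by absorbing it into the reference [6,10], so it must be as smooth as the reference. This excludes an abrupt bias. The difficulty is structural: Theorem 2 below shows that any controller that confines the velocity error independently of the disturbance size loses boundedness, or ceases to be defined, under some bounded sensor error. This applies to the designs of [7,10–12] on a double integrator. Robustness to arbitrary bounded measurement errors is available for known strict-feedback models [16], but without an error bound independent of the process fault.

To the best of the author's knowledge, no earlier controller combines a fault-independent error bound with tolerance to measurable sensor errors of arbitrary unknown size. The contributions are:

- a PD-like law with this property for the plants of Assumption 1, with a prescribed settling time valid for all initial states;
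- for unit input gain, a gain bound that is sharp to leading order, and finite-time recovery of the nominal gains;
- lower bounds showing that neither sensor term in the error bound can be removed;
- an extension, with cubic damping, to rigid manipulators and to higher-order systems.

The gain coupling and the two error thresholds come from [1], while the adaptation law is different. The design also draws on barrier gains [9], on imposing the barrier on a corrected error as in [17], on complementary filtering [18], and on superlinear terms for fixed-time convergence [19]. The proofs use Nagumo's velocity estimate [20] and the classical Liénard change of variables. With exact sensors, funnel control covers plants outside Assumption 1, and no improvement is claimed for those.

## 2. Systems Class and Problem Formulation

The plant of [1] is
$$\ddot x=\xi(\mathbf x)+g(\mathbf x)u+\delta+f,\qquad \mathbf x=(x,\dot x),\tag{1}$$
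where $\xi$ and $g$ are locally Lipschitz, $|g|\ge g_{\min}>0$, and the disturbance $\delta$ and fault $f$ are bounded and measurable. For a $C^2$ reference $x_r$, let $e=x-x_r$, $\mathbf e=(e,\dot e)$ and $\|\mathbf e\|=\max\{|e|,|\dot e|\}$. The controller receives only
$$y_1=e+n_1,\qquad y_2=\dot e+n_2,\tag{2}$$
where $n_1,n_2$ collect noise and sensor faults. The analysis is carried out for the error model
$$\ddot e=D(t,\mathbf e)+b(t,\mathbf e)\,v.\tag{3}$$

**Assumption 1.** For every $R>0$ there are a constant $L_R\ge1$ and a continuous function $\varphi_R:[0,\infty)\to(0,\infty)$ such that the following hold for $t\ge0$.

1. $D$ is measurable in $t$ and locally Lipschitz in $\mathbf e$, uniformly on bounded time intervals. Moreover, $|D|\le L_R$ for $\|\mathbf e\|\le R$.
2. For $\|\mathbf e\|\le R$, the gain satisfies $1/L_R\le b\le L_R$ and is $L_R$-Lipschitz in $(t,\mathbf e)$ between jump instants. These instants do not depend on $R$ and are at least $\tau_b>0$ apart.
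3. For $|e|\le R$ and all $\dot e$,
$$\operatorname{sgn}(\dot e)\,D\le\varphi_R(|\dot e|),\qquad \int_0^\infty\frac{a\,\mathrm da}{\varphi_R(a)}=\infty.$$
4. The sensor errors are measurable, with $|n_1|\le N_1$ and $|n_2|\le N_2$.

None of these quantities is known to the controller. The assumption covers two ways of driving (1).

- **Feedback linearization.** The input $u=(v-\hat\xi+\ddot x_r)/g$, with a locally Lipschitz model $\hat\xi$, gives $b=1$ and $D=\xi-\hat\xi+\delta+f$. The setting of [1] is the case of bounded $D$ and $n_1=n_2=0$.
- **No model.** The input $u=\operatorname{sgn}(g)v$ gives $b=|g|$ and $D=\xi+\delta+f-\ddot x_r$. Assumption 1 holds if $x_r,\dot x_r,\ddot x_r$ are bounded and $|\xi(\mathbf x)|\le\alpha(x)(1+\dot x^2)$ for some continuous $\alpha$.

Jumps of $b$ represent abrupt changes of actuator effectiveness.

> **Problem.** Given $e_{\lim}>0$ and $T>0$, find one controller that keeps the closed-loop signals bounded under Assumption 1 and for which, from time $T$ on, $|e|$ exceeds $e_{\lim}$ by at most an amount determined by the sensor errors alone.

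## 3. Proposed Solution

A barrier placed on the measured error fails as soon as a sensor fault carries the measurement across it. The barrier is therefore placed on a filtered position, which cannot jump. The derivative action is then arranged to be an exact time derivative, so that the momentum of the plant limits how far the gain can rise.

### Gating Mechanism

Choose thresholds $0<e_{\rm th}<\lambda$ and set $\ell=\lambda-e_{\rm th}$. With $a_+=\max\{a,0\}$, define for $s\in\mathbb R$
$$\gamma(s)=\Bigl(1+\frac{2(|s|-e_{\rm th})_+}{\ell}\Bigr)^{3/2},\qquad q(s)=\int_0^s\frac{\mathrm da}{\gamma(a)}.\tag{4}$$
Then $q(s)=s$ for $|s|\le e_{\rm th}$, and $|q(s)|=\lambda-\ell\gamma(s)^{-1/3}$ otherwise. In particular,
$$|q(s)|<\lambda\qquad\text{for all }s\in\mathbb R.\tag{5}$$

Choose $c>0$ and an odd function $h$ that is nonnegative and convex on $[0,\infty)$. The choice $h=0$ is allowed. Put $H(a)=a/c+h(a)$. This function is odd, increasing, unbounded and locally Lipschitz, and it is superadditive on $[0,\infty)$. The gating variable obeys
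$$\dot s=\gamma(s)\bigl[y_2+H(r)\bigr],\qquad r=y_1-q(s).\tag{6}$$

**Remark 1.** The residual $r$ is generated by the controller itself. The right-hand side of (6) is defined for every state and every measurement. Along solutions,
$$\dot q=y_2+H(y_1-q),\tag{7}$$
so $q$ is a complementary-filter estimate of $e$.

## 4. Main Result

For nominal gains $K_p,K_d>0$, set
$$\Delta K_p=K_p(\gamma(s)-1),\qquad \Delta K_d=c\,\Delta K_p,\tag{8}$$
$$v=-(K_p+\Delta K_p)y_1-(K_d+\Delta K_d)y_2-\Delta K_d\,h(r).\tag{9}$$
For $h=0$, this is the PD structure of [1]. For any $h$, it equals the nominal law $v_0=-K_py_1-K_dy_2$ while $|s|\le e_{\rm th}$.

Define $\Phi(s)=cK_p(s-q(s))$. By (7), $y_1+cy_2+ch(r)=q+c\dot q$. Since $\dot s=\gamma\dot q$, it follows that
$$v=v_0-\Delta K_p(q+c\dot q)=v_0-\Delta K_p\,q-\frac{\mathrm d}{\mathrm dt}\Phi(s).\tag{10}$$
This identity holds whatever the sensor errors are.

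Finally, let $\beta(t)$ solve $\dot\beta=-H(\beta)$ with $\beta(0)=|e(0)-q(s(0))|$. It satisfies $0\le\beta(t)\le\beta(0)\exp(-t/c)$.

**Theorem 1.** *Consider (2)–(3) under Assumption 1, with the controller (4), (6), (8), (9). For every choice of the parameters above and every initial state, the following hold.*

*(i) The solution exists on $[0,\infty)$. The signals $e,\dot e,s,\Delta K_p,\Delta K_d,v$ are uniformly bounded and uniformly ultimately bounded.*

*(ii) For all $t\ge0$,*
$$|e(t)|<\lambda+N_1+H^{-1}(N_2)+\beta(t).\tag{11}$$
*In particular, given $e_{\lim}>0$, $T>0$ and $\chi\in\mathcal K_\infty$, the choice*
$$\lambda=\frac{e_{\lim}}3,\qquad h(a)=\frac{a^3}{2T\lambda^2}+\frac1\lambda\int_0^a\chi^{-1}(\sigma)\,\mathrm d\sigma\quad(a\ge0)\tag{12}$$
*yields*
$$|e(t)|<e_{\lim}+N_1+\chi(N_2)\qquad\text{for all }t\ge T.\tag{13}$$

*(iii) Suppose that $b\equiv1$ and that $|D|\le W$ along the solution from some time on, where $W\ge1$. Then*
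$$\limsup_{t\to\infty}\,(K_p+\Delta K_p)\le W/\lambda+CW^{5/6},$$
*where $C$ depends only on the controller, $N_1$ and $N_2$.*

*(iv) Suppose that $b\equiv1$. There is $\varepsilon_0>0$, depending only on the controller, such that if $|D|,|n_1|,|n_2|\le\varepsilon_0$ along the solution from some time on, then $\Delta K_p=\Delta K_d=0$ after a finite time.*

*Proof.* The closed loop has a unique maximal Carathéodory solution. Steps 1–4 are carried out on its interval of existence, and differential relations hold almost everywhere.

*Step 1: position.* By (2) and (7), the difference $\tilde q=q-e$ satisfies
$$\dot{\tilde q}=n_2+H(n_1-\tilde q).\tag{14}$$
The plant does not enter this equation. Let $\nu=N_1+H^{-1}(N_2)$. Whenever $\tilde q>\nu+\beta$, monotonicity and superadditivity of $H$ give
$$\dot{\tilde q}\le N_2-H\bigl(H^{-1}(N_2)+\beta\bigr)\le-H(\beta)=\dot\beta.$$
Thus $\tilde q-\nu-\beta$, which starts nonpositive, cannot become positive. The same holds for $-\tilde q$, so
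$$|\tilde q(t)|\le\nu+\beta(t).\tag{15}$$
Together with (5), this proves (11). On any interval where $\beta\le\bar\beta$, (14) and (15) also give
$$|e|\le R:=\lambda+\nu+\bar\beta,\qquad |\dot q-\dot e|\le m:=N_2+H(N_1+\nu+\bar\beta).\tag{16}$$
For now, take $\bar\beta=\beta(0)$.

*Step 2: velocity.* Define
$$\omega_0=\max\Bigl\{2m+\frac\lambda c,\;N_2+\frac{K_p(R+N_1)}{K_d}\Bigr\},\qquad G(\omega)=\int_{\omega_0}^\omega\frac{a\,\mathrm da}{\varphi_R(a)}.$$
By Assumption 1, $G$ maps $[\omega_0,\infty)$ increasingly onto $[0,\infty)$.

If $\dot e\ge\omega_0$, then (16) gives $\dot q\ge\dot e/2$, $q+c\dot q\ge0$ and $v_0\le0$. Hence $v\le0$ by (10), so $\ddot e\le\varphi_R(\dot e)$ and
$$\frac{\mathrm d}{\mathrm dt}G(\dot e)\le\dot e\le2\dot q.$$
By (5), the integral of $2\dot q$ over any interval is less than $4\lambda$. An interval on which $\dot e\ge\omega_0$ therefore has length less than $4\lambda/\omega_0\le4c$, and $G(\dot e)$ increases on it by less than $4\lambda$. The case $\dot e\le-\omega_0$ is symmetric. Consequently,
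$$|\dot e(t)|\le G^{-1}\bigl(G(\max\{|\dot e(0)|,\omega_0\})+4\lambda\bigr)$$
for all $t$, and
$$|\dot e(t)|\le\bar\omega:=G^{-1}(4\lambda)\qquad\text{for }t\ge4c.\tag{17}$$

*Step 3: impulse of the input.* Let $R'$ be the bound on $\|\mathbf e\|$ obtained so far, and let $L=L_{R'}$. Consider the momentum
$$\mathcal P(t,e,\omega)=\int_0^\omega\frac{\mathrm da}{b(t,e,a)}.$$
For $|e|,|\omega|\le R'$, it is bounded by $LR'$ and has derivative $1/b$ in $\omega$. Between jump instants it is $L^3R'$-Lipschitz in $(t,e)$. Thus $P(t)=\mathcal P(t,e(t),\dot e(t))$ is locally absolutely continuous between jumps. Varying $(t,e)$ and $\omega$ separately in its difference quotient gives
$$|\dot P-\ddot e/b|\le L^3R'(1+R').$$
Since $\ddot e/b=v+D/b$ and $|D/b|\le L^2$, the difference $\dot P-v$ is bounded. So is $v_0$.

The jump instants cut an interval $[t_1,t_2]$ into at most $2+(t_2-t_1)/\tau_b$ pieces. Integrating over each piece yields constants $A,B\ge0$ such that
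$$\Bigl|\int_{t_1}^{t_2}(v_0-v)\,\mathrm dt\Bigr|\le A+B(t_2-t_1).\tag{18}$$
No bound on $s$ has been used.

*Step 4: gating variable.* The functions $\Phi(s)$ and $S(s)=\Delta K_p\,q(s)$ are odd and continuous, vanish on $[0,e_{\rm th}]$, and increase strictly to infinity beyond $e_{\rm th}$. Let $s_*>e_{\rm th}$ solve $S(s_*)=B+1$. If $s\ge s_*$ on $[t_1,t_2]$, then (10) and (18) give
$$\Phi(s(t_2))\le\Phi(s(t_1))+A-(t_2-t_1).\tag{19}$$
The case $s\le-s_*$ is symmetric. If $|s(t)|>s_*$, apply this estimate from the last earlier time at which $|s|=s_*$, or from time zero if there is none. This gives
$$|\Phi(s(t))|\le\max\{|\Phi(s(0))|,\Phi(s_*)\}+A.$$
By (19), the second alternative is impossible for $t\ge|\Phi(s(0))|+A$. For such $t$,
$$|\Phi(s(t))|\le\Phi(s_*)+A.\tag{20}$$

*Step 5: conclusion.* The state $(e,\dot e,s)$ is bounded, so the solution is global. The gains and $v$ are bounded by (8)–(9). All these bounds are uniform over bounded sets of initial states.

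For $t\ge c\ln(1+\beta(0))$, one may take $\bar\beta=1$ in (16). Repeat Step 2 from that time, and Steps 3–4 from $4c$ later. The resulting bounds (16), (17) and (20) are independent of the initial state. They hold after a time that is uniform over bounded sets of initial states. This proves (i).

Under (12), $\dot\beta\le-\beta^3/(2T\lambda^2)$, so $\beta(t)\le\lambda\sqrt{T/t}$ for every $\beta(0)$. Moreover,
$$H(\chi(N_2)+\lambda)\ge\frac1\lambda\int_{\chi(N_2)}^{\chi(N_2)+\lambda}\chi^{-1}(\sigma)\,\mathrm d\sigma\ge N_2.$$
Hence $H^{-1}(N_2)\le\chi(N_2)+\lambda$, and (11) implies (13). Statements (iii) and (iv) are derived in Appendices A and B. ∎

**Remark 2.** The controller is time-invariant, so (13) can be restarted at any instant. If the sensors become exact at time $t_0$, then $|e|<e_{\lim}$ from $t_0+T$ on, whether or not a process fault persists.

### 4.1 Limits of Performance

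The lower bounds already arise for the double integrator $\ddot e=v+f$. In this subsection, a *controller* is any causal map from $(y_1,y_2)$ to $v$ for which closed-loop solutions are unique. It may be time-varying, singular or of any dimension. It is called *sensor-fault tolerant* if, for every initial plant state and all bounded measurable $f,n_1,n_2$, the solution is global and $e,\dot e,v$ are bounded.

**Theorem 2.** *For the double integrator, every sensor-fault tolerant controller has the following properties.*

*(a) For each $N_1$, some initial state and constant bias $|n_1|=N_1$, with $f=n_2=0$, give $\limsup|e|\ge N_1$.*

*(b) Starting from rest with $n_1=0$, no constant bounds $\limsup|e|$ for all bounded $f$ and $n_2$.*

*(c) Starting from rest with $n_1=n_2=0$, no constant bounds $\limsup|\dot e|$ for all bounded $f$.*

*With exact sensors, and without assuming tolerance, the following also hold.*

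*(d) Suppose that the response of the controller to every bounded continuous measurement is defined and locally bounded on $[0,\infty)$. Then, starting from rest, $|e(T)|$ is unbounded over the bounded faults $f$, for every $T>0$.*

*(e) Suppose that $v=-k_1(t)e-k_2(t)\dot e$ with bounded nonnegative gains, that $f\equiv W>0$, and that $\limsup|e|\le\lambda$. Then $\limsup k_1\ge W/\lambda$.*

*Proof.* (a) Let $e_0$ be the solution from rest with $f=n_1=n_2=0$. Then $e_0\mp N_1$ are solutions for $n_1\equiv\pm N_1$, because the measurements are unchanged. At each time, one of the two has modulus at least $N_1$.

(b), (c) Put $k=0$ for (b) and $k=1$ for (c), and suppose that a bound $\Gamma$ exists. For integers $0=T_1<T_2<\cdots$ to be chosen, let
$$\psi(t)=(\Gamma+2)(2\pi j)^{-k}(1-\cos2\pi jt),\qquad T_j\le t\le T_{j+1}.$$
This function is $C^1$, with $\psi(0)=\dot\psi(0)=0$. Let $e$ be the solution from rest for the bounded data
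$$f=0,\qquad n_1=\psi,\qquad n_2=k\dot\psi.\tag{21}$$
The measurements coincide with those of the trajectory $e+\psi$ under the data
$$f=\ddot\psi,\qquad n_1=0,\qquad n_2=(k-1)\dot\psi.\tag{22}$$
Hence $e+\psi$ is the solution from rest for (22).

Suppose that $T_1,\dots,T_j$ have been chosen, and provisionally continue the $j$th piece of $\psi$ forever. The data (22) are then bounded. Thus there is an integer $T_{j+1}>T_j$ such that $|(e+\psi)^{(k)}|\le\Gamma+1$ on $[T_{j+1}-1,T_{j+1}]$. By causality, this remains true when $\psi$ is changed after $T_{j+1}$.

On that interval, $\psi^{(k)}$ varies by $2(\Gamma+2)$ within a time $1/(2j)$, so $e^{(k)}$ varies by at least $2$. Therefore $\|e^{(k+1)}\|_\infty\ge4j$ for every $j$. Either $\dot e$ or $v=\ddot e$ is unbounded under (21), a contradiction.

(d) Take a bounded $C^2$ trajectory $e_*$ with bounded derivative, starting from rest, with any desired value of $e_*(T)$. Let $v_*$ be the response to $(e_*,\dot e_*)$. The fault equal to $\ddot e_*-v_*$ on $[0,T]$, and to zero afterwards, is bounded and gives $e(T)=e_*(T)$.

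(e) Otherwise, $\ddot e\ge\epsilon-k_2\dot e$ eventually holds for some $\epsilon>0$. Let $\bar k>0$ bound $k_2$. Then $\ddot e\ge\epsilon/2$ whenever $\dot e\le\epsilon/(2\bar k)$. Thus $\dot e$ eventually stays at or above this level, and $e\to\infty$. ∎

By (a) and (b), the coefficient of $N_1$ in (13) is optimal and $\chi$ cannot be bounded. By (c), the velocity band enforced in [7,10–12] has to be given up. By (d), a fault-independent settling time is impossible for $\lambda$-trackers, for DADS, and for the law of [1] with a given bounded residual. By (e), the leading term in Theorem 1(iii) is the least possible among such PD laws.

### 4.2 Multivariable and Higher-Order Systems

Consider
$$M(\bar{\mathbf x})\,x^{(p)}=\Xi(t,\bar{\mathbf x},x^{(p-1)})+u,\qquad \bar{\mathbf x}=(x,\dots,x^{(p-2)}),\tag{23}$$
with $x\in\mathbb R^d$ and $p\ge2$, under the following conditions.

**Assumption 2.**

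1. The unknown matrix $M$ is $C^1$, symmetric and positive definite.
2. The unknown term $\Xi$ is measurable in $t$ and locally Lipschitz in the state, uniformly on bounded time intervals. For each $R$ there is $L_R$ such that $\|\Xi\|\le L_R(1+\|x^{(p-1)}\|^2)$ for $t\ge0$ and $\|\bar{\mathbf x}\|\le R$.
3. The reference and its first $p$ derivatives are bounded.
4. The signals $e,\dots,e^{(p-1)}$ are measured with bounded measurable errors.

For $p=2$, this includes rigid manipulators with unknown inertia, Coriolis and gravity terms.

As in [21], choose $\tau>0$ and put $z=(1+\tau\,\mathrm d/\mathrm dt)^{p-2}e$. Form measurements $y_1,y_2$ of $z,\dot z$ from the corresponding combinations of sensor signals. Let $\bar N_1,\bar N_2$ bound their errors componentwise. Run one copy of (4)–(9) per component, and apply
$$u_i=v_i-\rho\,y_{2,i}^3,\qquad\rho>0.\tag{24}$$

**Theorem 3.** *Under Assumption 2, every solution of (23)–(24) is global and all signals are bounded. Each $z_i$ satisfies Theorem 1(ii) with $\bar N_1,\bar N_2$ in place of $N_1,N_2$, and*
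$$\limsup_{t\to\infty}|e_i(t)|\le\lambda+\bar N_1+H^{-1}(\bar N_2).$$
*For $p=2$, one has $z=e$, so the choice (12) gives the fixed-time bound (13) for each $e_i$.*

*Proof.* Step 1 applies to each component on the maximal interval of existence. Hence $z$ is bounded and, with $\omega=\dot z$, one has $|\dot q_i-\omega_i|\le m$ for some $m$. Stability of the filter shows that $\bar{\mathbf x}$ is bounded and that $x^{(p-1)}=O(1+\|\omega\|)$. Here and below, the implied constants are independent of $t$.

The matrix $\bar M=\tau^{2-p}M$ and its inverse are therefore bounded, and $\dot{\bar M}=O(1+\|\omega\|)$. By (10),
$$(\bar M\dot\omega)_i=-\Delta K_{p,i}(q_i+c\dot q_i)-\rho\omega_i^3+O(1+\|\omega\|^2).$$
Also,
$$-\omega_i(q_i+c\dot q_i)\le|\omega_i|(\lambda+cm)-c\omega_i^2\le C_0:=\frac{(\lambda+cm)^2}{4c}.$$
Thus $E=\frac12\omega^\top\bar M\omega$ and $\Pi_i=(\bar M\omega)_i+\Phi(s_i)$ satisfy
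$$\dot E\le C_0\sum_i\Delta K_{p,i}-\rho\sum_i\omega_i^4+O(1+\|\omega\|^3),$$
$$\dot\Pi_i=-\Delta K_{p,i}\,q_i+O(1+\|\omega\|^3).$$

If $|\Phi(s_i)|\ge1+|(\bar M\omega)_i|$, then $|\Pi_i|\ge1$, $|q_i|\ge e_{\rm th}$, and $\Pi_i$ has the sign of $q_i$. Otherwise $s_i=O(1+\|\omega\|)$, so $\Delta K_{p,i}=O(1+\|\omega\|^{3/2})$. In both cases,
$$\frac{\mathrm d}{\mathrm dt}\sqrt{1+\Pi_i^2}\le-\frac{e_{\rm th}}{\sqrt2}\Delta K_{p,i}+O(1+\|\omega\|^3).$$
It follows that $V=E+\sqrt2\,(C_0+1)e_{\rm th}^{-1}\sum_i\sqrt{1+\Pi_i^2}$ obeys
$$\dot V\le-\sum_i\Delta K_{p,i}-\rho\sum_i\omega_i^4+O(1+\|\omega\|^3).$$
The right-hand side is negative outside a bounded set of $(\omega,s)$, and $V$ is bounded on that set. Hence $V$ is bounded, and so are $\omega$, $s$ and $u$. The solution is therefore global.

For $p>2$, the filter from $z_i$ to $e_i$ has a nonnegative impulse response with unit integral. This gives $\limsup|e_i|\le\limsup|z_i|$. ∎

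## 5. Parameter Influence and Tuning Guidelines

Theorem 1 imposes no stability condition on the parameters, so they can be selected for performance.

### 5.1 Thresholds: $e_{\rm th}$ and $\lambda$

The threshold $e_{\rm th}$ should exceed the error seen in healthy operation, so that the gate normally stays closed. With exact sensors and $q(s(0))=e(0)$, estimate (11) gives $|e|<\lambda$ at all times. One may then take $\lambda=e_{\lim}$ instead of the value in (12).

### 5.2 Filter: $c$ and $h$

For $h=0$, the velocity sensor contributes $cN_2$ to (11), and the initial mismatch decays with time constant $c$. A steeper $h$ reduces both terms. It also increases $m$ in (16), and with it the bounds on the velocity and the input.

### 5.3 Faster Growth in the Velocity

Item 3 of Assumption 1 cannot simply be dropped. Take $b=1$, $D=\dot e|\dot e|^{1+\epsilon}$ with $\epsilon>0$, exact sensors, and $e(0)=s(0)=0$. Then $q=e$, and the controller is nominal while $|e|\le e_{\rm th}$. For large $\dot e(0)$, one has $\mathrm d\dot e/\mathrm de\ge\frac12\dot e^{1+\epsilon}$, so $\dot e$ escapes before $e$ reaches $e_{\rm th}$.

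A known polynomial order can still be accommodated. Suppose that $b$ is bounded away from zero and that $|D|\le L_R(1+|\dot e|^\kappa)$ for $|e|\le R$. Add $-\rho y_2|y_2|^\kappa$ to the input and absorb it into $D$. Item 3 then holds with a constant $\varphi_R$.

### 5.4 Limitations

The bounds on the input depend on the plant and on the faults. Saturation, delay and actuator dynamics are not covered. If the loop is broken, for example by a permanently frozen sensor, $s$ may escape in finite time. Theorem 2(d) shows that some such behavior is unavoidable for a fault-independent settling time.

## 6. Case Study: Positioning System

The guarantees are evaluated analytically for the drive studied in [1]:
$$J\ddot\theta=u-(F_c+\Delta F_c)\tanh(\alpha\dot\theta)-B_v\dot\theta,$$
with $J=8.31\times10^{-4}$ and $F_c=0.0223$. For $u=Jv$, a bounded friction fault $\Delta F_c$, and a reference with bounded velocity and acceleration, Assumption 1 holds with $b=1$.

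Retain the values $K_p=450$, $K_d=35$, $c=0.0322$ and $e_{\rm th}=0.08$ from [1], and take $\lambda=0.1$ and $h=0$. If $e(0)=s(0)=0$, then
$$|e(t)|<0.1+N_1+0.0322\,N_2\qquad\text{for all }t\ge0,$$
whatever the size of the friction fault. With exact sensors, the error never leaves the band. For comparison, the simulations in [1] show a recovery transient of about 4 s.

The equilibria with exact sensors indicate the gain levels involved. A constant load equal to $F_c$ gives $|e|\approx0.060$, and the gate stays closed. A load of $2.5F_c$ gives $|e|\approx0.084$ and $K_p+\Delta K_p\approx803$. By Theorem 2(e), a PD law needs a gain of about $671$ or more to hold a double integrator within the band against that load.

## 7. Conclusions

For the plants of Assumption 1, a one-state gated PD-like controller achieves a prescribed accuracy in a prescribed time, up to terms due to the sensors. It needs no fault bounds, external residual or leakage condition, and it remains bounded under measurable sensor errors of any finite size. The position sensor term is optimal, and the velocity sensor term can be given any unbounded growth rate but cannot be bounded. Input saturation and sampled implementation remain open.

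## Appendix A. Gain Bound Derivation

This appendix proves Theorem 1(iii). Start from a time after which $|D|\le W$ and $\beta\le1$. The constants $R,m,\omega_0$ then depend only on the controller, $N_1$ and $N_2$, as do the implied constants below.

Step 2 with $\varphi_R\equiv W$ gives $\bar\omega=(\omega_0^2+8\lambda W)^{1/2}$. Since $v=\ddot e-D$, estimate (18) eventually holds with
$$A=2\bar\omega=O(W^{1/2}),$$
$$B=W+K_p(R+N_1)+K_d(\bar\omega+N_2)=W+O(W^{1/2}).$$
In terms of $\vartheta=\gamma(s)^{1/3}\ge1$, definition (4) gives
$$|\Phi|=\frac{cK_p\ell}{2}\Bigl(\vartheta^2-3+\frac2\vartheta\Bigr),\qquad |S|=K_p(\vartheta^3-1)\Bigl(\lambda-\frac\ell\vartheta\Bigr).$$
Let $\vartheta_*$ correspond to $s_*$. Since $\lambda-\ell/\vartheta_*\ge e_{\rm th}$, the equation $S(s_*)=B+1$ first gives $\vartheta_*=O(W^{1/3})$. It then gives
$$K_p\lambda\vartheta_*^3=W+O(W^{2/3}).$$
By (20), eventually $\vartheta^2\le\vartheta_*^2+O(W^{1/2})$. Raising this to the power $3/2$ yields $\vartheta^3\le\vartheta_*^3+O(W^{5/6})$. The claim follows from $K_p+\Delta K_p=K_p\vartheta^3$. ∎

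## Appendix B. Recovery of the Nominal Gains

This appendix proves Theorem 1(iv). Write $k_1=K_p+\Delta K_p$ and $k_2=K_d+\Delta K_d$. Since $y_1=q+r$ and $y_2=\dot q-H(r)$, the closed loop becomes
$$\ddot e=-k_1q-k_2\dot q+w,\qquad \dot q=\dot e+\mu,$$
where $w=D-K_pr+K_dH(r)$, $\mu=n_2+H(r)$ and $r=n_1-\tilde q$. Restarting (15) gives $\limsup|r|\le2\varepsilon_0+H^{-1}(\varepsilon_0)$. For any $\epsilon>0$, a sufficiently small $\varepsilon_0$ therefore ensures that eventually $|w|,|\mu|\le\epsilon$.

Put $F=K_dq+\Phi$, so that $\dot F=k_2\dot q$, and define
$$V=2K_p\int_0^sq(a)\,\mathrm da+\tfrac12\dot e^2+\tfrac12(\dot e+F)^2,\qquad \Lambda=k_1qF+k_2\dot e^2.$$
Both functions are continuous, positive definite and radially unbounded in $(s,\dot e)$. Using $K_p\dot s=k_1\dot q$,
$$\dot V=-\Lambda+\mu(2k_1q-k_2\dot e)+w(2\dot e+F).$$

For $|s|\ge e_{\rm th}$, one has $|q|\ge e_{\rm th}$ and $|F|\ge K_de_{\rm th}$. Each of $k_1$, $k_2$ and $|F|$ is then at most a constant multiple of $k_1qF$. For $|s|\le e_{\rm th}$, all three are bounded. Together with (5) and $2|\dot e|\le1+\dot e^2$, this gives
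$$\dot V\le-\Lambda+\epsilon C_1(1+\Lambda),$$
where $C_1$ depends only on the controller.

Let $V_0=K_pe_{\rm th}^2$, and let $\Lambda_0>0$ be the minimum of $\Lambda$ on $\{V\ge V_0\}$. Choose $\epsilon$ with $\epsilon C_1(1+1/\Lambda_0)\le\frac12$. Then eventually $\dot V\le-\Lambda_0/2$ whenever $V\ge V_0$, so $V\le V_0$ from some finite time on. This implies $|s|\le e_{\rm th}$, and hence $\Delta K_p=\Delta K_d=0$. ∎

## References

1. A. Dallabona, V. Puig, M. Blanke, D. Papageorgiou. Adaptive PD-like fault tolerant controller for a class of nonlinear systems. arXiv:2611.09702, 2026.
2. T. Hägglund, K. J. Åström. Industrial adaptive controllers based on frequency response techniques. *Automatica* 27(4), 1991.
3. W.-D. Chang, R.-C. Hwang, J.-G. Hsieh. A self-tuning PID control for a class of nonlinear systems based on the Lyapunov approach. *J. Process Control* 12(2), 2002.
4. K. Xiang, Y. Song, P. Ioannou. Nonlinear adaptive PID control for nonlinear systems. *IEEE Trans. Autom. Control* 70(10), 2025.
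5. Y. Song, X. Huang, C. Wen. Robust adaptive fault-tolerant PID control of MIMO nonlinear systems with unknown control direction. *IEEE Trans. Ind. Electron.* 64(6), 2017.
6. A. Ilchmann, E. P. Ryan. Universal λ-tracking for nonlinearly-perturbed systems in the presence of noise. *Automatica* 30(2), 1994.
7. I. Karafyllis, M. Krstic. Deadzone-adapted disturbance suppression control for global practical IOS and zero asymptotic gain to matched uncertainties. arXiv:2311.07938, 2023.
8. I. Karafyllis, A. Aslanidis, M. Krstic. Partial-state deadzone-adapted disturbance suppression control for strict-feedback systems. arXiv:2610.05797, 2026.
9. A. Ilchmann, E. P. Ryan, C. J. Sangwin. Tracking with prescribed transient behaviour. *ESAIM Control Optim. Calc. Var.* 7, 2002.
10. C. M. Hackl, N. Hopfe, A. Ilchmann, M. Mueller, S. Trenn. Funnel control for systems with relative degree two. *SIAM J. Control Optim.* 51(2), 2013.
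11. C. P. Bechlioulis, G. A. Rovithakis. A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems. *Automatica* 50(4), 2014.
12. T. Berger, A. Ilchmann, E. P. Ryan. Funnel control of nonlinear systems. *Math. Control Signals Syst.* 33, 2021. See also their survey, arXiv:2310.03449.
13. J. Schaa, T. Berger. Funnel control with input filter for nonlinear systems with arbitrary relative degree. arXiv:2605.19777, 2026.
14. P. S. Trakas, C. P. Bechlioulis. Output feedback adaptive performance control. arXiv:2608.15758, 2026.
15. G. Flores. Delay-robust tracking control of quadruped robots via adaptive error bounds. arXiv:2612.04944, 2026.
16. R. A. Freeman, P. V. Kokotović. Global robustness of nonlinear systems to state measurement disturbances. *Proc. 32nd IEEE Conf. Decision and Control*, 1993.
17. J. Schaa, T. Berger. Event-triggered funnel control for output reference tracking of unknown nonlinear systems. arXiv:2610.22153, 2026.
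18. W. T. Higgins. A comparison of complementary and Kalman filtering. *IEEE Trans. Aerosp. Electron. Syst.* 11(3), 1975.
19. A. Polyakov. Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Trans. Autom. Control* 57(8), 2012.
20. M. Nagumo. Über die Differentialgleichung $y''=f(x,y,y')$. *Proc. Phys.-Math. Soc. Japan* 19, 1937.
21. J.-J. E. Slotine, W. Li. *Applied Nonlinear Control.* Prentice-Hall, 1991.
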